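# Characterizations of Invariant Faces of Convex Sets in Infinite-dimensional Vector Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A face of a convex set can be described by a generalized semispace, by a compatible total preorder, or by a step-affine function. We ask when these objects can be chosen invariant under a group $G$ of affine symmetries of the set and the face. For step-affine functions this is always possible exactly when $G$ is locally finite. For semispaces and preorders it is always possible exactly when any two finitely supported positive measures on $G$ have a common convolution multiple. We prove that all nilpotent groups have the latter property, which answers a question of Tao recorded by Fritz. We also determine which groups of polynomial growth have it, and show that the group generated by $x\mapsto x+1$ and $x\mapsto\lambda x$ has it if and only if $\lambda$ is a totally positive algebraic number.

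## 1 Introduction

In what follows $X$ denotes a real vector space of arbitrary dimension, with no topology. A convex subset $F$ of a convex set $Q\subset X$ is a *face* of $Q$ if it contains every segment of $Q$ that it meets at a relatively interior point. A face is *proper* if $\varnothing\ne F\ne Q$.

A *generalized semispace* generated by an affine manifold $M$ is a convex set that is maximal among those missing $M$. A preorder $\preceq$ on $X$ is *compatible* if it is preserved by translations and by multiplication by positive numbers. We write $\operatorname{Min}(Q\mid\preceq)$ for the set of $x\in Q$ such that $x\preceq y$ for all $y\in Q$.

A *cortege* is a linearly ordered family of affine functions with two properties: each member maps the common zero set of its predecessors onto $\mathbb R$, and at each point the nonvanishing members, if there are any, include a first one. The value of this first member, or $0$ if there is none, defines a *step-affine function* $\varphi$. It is *regular* if it has a zero. By [1, Theorem 4.1], a proper subset $S$ of $X$ is a generalized semispace generated by $M$ if and only if
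$$S=\{\varphi>0\},\qquad M=\{\varphi=0\}\tag{1}$$
for a regular step-affine function $\varphi$.

Martínez-Legaz [2] described the faces of finite-dimensional convex sets lexicographically. In answer to a question of Díaz Millán and Roshchina [3], Gorokhovik [4] showed that in any dimension a proper face $F$ of $Q$ has each of the following descriptions:

(A) $Q\subset M\cup S$ and $F=Q\cap M$, where $S$ is a generalized semispace generated by $M$;

(B) $F=\operatorname{Min}(Q\mid\preceq)$, where $\preceq$ is a compatible total preorder;

(C) $\varphi\ge0$ on $Q$ and $F=Q\cap\{\varphi=0\}$, where $\varphi$ is a regular step-affine function.

The description of faces by preorders is developed further in [5].

Now let a group $G$ act on $X$ by affine maps. By an *invariant face* we mean a proper face $F$ of a convex set $Q$ such that $gQ=Q$ and $gF=F$ for all $g\in G$. The objects in (A)–(C) come from Zorn's lemma and need not share this symmetry. *For which groups can they always be chosen invariant?* Here a preorder is invariant if $x\preceq y$ implies $gx\preceq gy$, and a function is invariant if $\varphi(gx)=\varphi(x)$.

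Let $P(G)$ be the set of nonzero elements of the group algebra $\mathbb RG$ with nonnegative coefficients.

**Definition 1.** We call $G$ a *positive Ore group* if for any $p,q\in P(G)$ there are $u,v\in P(G)$ with $up=vq$.

Abelian groups obviously have this property. Its version with integer coefficients has been studied in connection with amenability. Donnelly [6] showed that it implies amenability, and Guba [7] showed that it fails for the free metabelian group of rank two. Fritz [8] proved that its analogue for summable, rather than finitely supported, measures is equivalent to amenability. He lists nilpotent groups as the first open case of the finitely supported problem, and records Tao's question about the discrete Heisenberg group [8, Problem 6]. On the side of orders, the closest results are due to Pruss. He extended invariant preorders on sets to total ones for abelian groups [9], and showed that strongly invariant regular qualitative probabilities exist exactly for locally finite actions [10].

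Below we show that (A) and (B) can always be made invariant exactly for positive Ore groups (Theorem 2), and (C) exactly for locally finite groups (Theorem 3). Our main result is that every locally nilpotent group is a positive Ore group (Theorem 9). Its proof rests on an extension to nilpotent groups (Theorem 7) of positivity theorems proved for $\mathbb Z^r$ by Handelman [11] and by Einsiedler, Mouat and Tuncel [12]. We then classify the positive Ore groups among groups of polynomial growth (Theorem 11) and among the groups generated by $x\mapsto x+1$ and $x\mapsto\lambda x$ (Theorem 13).

We shall often use *Pólya's theorem* [13, Theorem 56]: if a real polynomial $f$ of degree $d$ is positive on $[0,\infty)$, then for all large $n$ the coefficients of $(1+T)^nf(T)$ in degrees $0,\dots,n+d$ are positive.

## 2 Some properties of positive Ore groups

A multiplicatively closed subset $\Sigma$ of a ring $R$ is a *left Ore set* if for all $q\in\Sigma$ and $a\in R$ there is $u\in\Sigma$ with $ua\in Rq$. All modules are left modules.

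**Proposition 1.**

*(i) If $G$ is a positive Ore group, then $P(G)$ is a left Ore set in $\mathbb RG$. In that case, if a vector $w$ of an $\mathbb RG$-module is annihilated by an element of $P(G)$, then $\mathbb RGw$ contains no nonzero $G$-fixed vector.*

*(ii) Subgroups of positive Ore groups are positive Ore groups. A group is a positive Ore group if all its finitely generated subgroups are.*

*(iii) If $H$ is a locally finite normal subgroup of $G$ and $G/H$ is a positive Ore group, then so is $G$.*

*Proof.* (i) Let $q\in P(G)$ and write $a=a_1-a_2$ with $a_1,a_2\in P(G)$. Choose $u_1,u_2\in P(G)$ such that $u_1a_1$ and $u_2u_1a_2$ lie in $P(G)q$. Then $ua\in\mathbb RGq$ for $u=u_2u_1$. If $qw=0$, it follows that $uaw=0$. If moreover $aw$ is fixed, then $uaw$ is a positive multiple of $aw$, so $aw=0$.

(ii) Suppose $up=vq$, where $p,q$ are supported in a subgroup $H$. Restrict this equality to a coset $gH$ that meets the support of $u$, and multiply on the left by $g^{-1}$. This gives a solution in $P(H)$. The second assertion is clear.

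(iii) Given $p,q\in P(G)$, there are $u,v\in P(G)$ such that $up-vq$ maps to zero in $\mathbb R[G/H]$. Thus $up-vq$ is a linear combination of elements $(h-1)g$, with all $h$ in some finite subgroup $H_0\subset H$. It is annihilated on the left by $\sum_{h\in H_0}h$. $\square$

## 3 The characterization of invariant faces by semispaces and by compatible total preorders

An affine action of $G$ makes $X$ an $\mathbb RG$-module through its linear parts. We denote this module action by a dot. To an invariant face $F$ of $Q$ we attach the sets
$$C=\{\tau(y-x)\mid \tau\ge0,\ x\in F,\ y\in Q\},\qquad K=\{\tau(y-x)\mid\tau>0,\ x\in F,\ y\in Q\setminus F\}.\tag{2}$$
The set $C$ is a convex cone, $K\subset C$, and $0\notin K$. Since $F$ is a face, $K+C\subset K$, so $K$ is a convex cone too. Both cones are stable under multiplication by elements of $P(G)$.

**Theorem 2.** *For a group $G$ the following statements are equivalent, where (b)–(d) refer to all affine actions of $G$:*

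*(a) $G$ is a positive Ore group;*

*(b) every invariant face has a description (B) with an invariant preorder;*

*(c) every invariant face has a description (A) with invariant $M$ and $S$;*

*(d) every invariant face has a description (C) in which the sign of $\varphi$ is invariant.*

*Proof.* (a)$\Rightarrow$(b). We follow the usual method of extending partial orders on groups (cf. [14]). By Zorn's lemma there is a convex cone $D\supset C$ that is maximal among those which are stable under the linear parts and miss $-K$.

Suppose that neither $w$ nor $-w$ lies in $D$. By maximality, both cones $D\pm(P(G)\cup\{0\})\cdot w$ meet $-K$. Hence
$$d+k+p\cdot w=0,\qquad d'+k'-q\cdot w=0$$
for some $d,d'\in D$, $k,k'\in K$ and $p,q\in P(G)$. Take $u,v\in P(G)$ with $up=vq$. Then
$$u\cdot d+v\cdot d'=-(u\cdot k+v\cdot k')\in D\cap(-K),$$
which is impossible. So the invariant compatible preorder defined by $x\preceq y\iff y-x\in D$ is total. The relations $C\subset D$ and $D\cap(-K)=\varnothing$ give $F=\operatorname{Min}(Q\mid\preceq)$.

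(b)$\Rightarrow$(c). Fix $a\in F$ and put $M=\{x\mid a\preceq x\preceq a\}$ and $S=\{x\mid a\prec x\}$. These sets do not depend on the choice of $a$, so they are invariant. The set $S$ is convex and misses the affine manifold $M$. It is maximal with these properties, because $x\prec a$ implies $2a-x\in S$. Clearly (A) holds.

(c)$\Rightarrow$(d). This follows from (1).

(d)$\Rightarrow$(a). Suppose that $P(G)p\cap P(G)q=\varnothing$. We may assume that $p$ and $q$ both have coefficient sum $1$. Let $G$ act on $X=\mathbb RG$ by left multiplication, and put
$$Q=\{up-vq\mid u,v\in P(G)\cup\{0\}\}.$$
Since $up-vq=0$ only for $u=v=0$, the set $\{0\}$ is an invariant face of $Q$. Take $\varphi$ as in (d). Then $\varphi(p)>0$ and $\varphi(-q)>0$.

The sets $\{\varphi>0\}$, $\{\varphi=0\}$ and $\{\varphi<0\}$ are convex and invariant. One of them contains $1$, and hence also $p$ and $q$. Therefore $\varphi(q)>0$. Convexity now gives $\varphi(0)>0$, a contradiction. $\square$

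## 4 The characterization of invariant faces by invariant step-affine functions

**Theorem 3.** *Every invariant face, for every affine action of $G$, has a description (C) with an invariant function $\varphi$ if and only if $G$ is locally finite.*

*Proof. Necessity.* We use linear actions with $F=\{0\}$. Then $\varphi(0)=0$, so the cortege of $\varphi$ consists of linear functions. Thus $\varphi$ is homogeneous and its zero set is a vector subspace.

Suppose that $t\in G$ has infinite order. Let $w$ be the image of $1$ in $X=\mathbb RG/\mathbb RG(t-2)$. The vectors $gw$, with $g$ running over representatives of $G/\langle t\rangle$, form a basis of $X$. Their nonnegative combinations form an invariant cone $Q$ with the face $\{0\}$. We obtain $0<\varphi(w)=\varphi(tw)=2\varphi(w)$, which is absurd. Hence $G$ is a torsion group.

Next let $X=\mathbb R^G$ with the action by left translations, and let $Q$ be the cone of nonnegative functions. If $g^m=1$ and $z=gx-x$, then $\sum_{i<m}g^iz=0$. The sign of $\varphi$ is the same at all points $g^iz$, so $\varphi(z)=0$.

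We finish with the ray argument used in [10]. If $G$ is not locally finite, König's lemma gives distinct elements $h_0,h_1,\dots$ with $h_{n+1}=s_nh_n$, where the $s_n$ range over a finite set. Put $E_s=\{h_n\mid s_n=s\}$. Then
$$\mathbf 1_{\{h_0\}}=\sum_s(\mathbf 1_{E_s}-s\mathbf 1_{E_s}).$$
So $\varphi$ vanishes at a nonzero point of $Q$, a contradiction.

*Sufficiency.* Let $Z$ be the span of all vectors $gx-x$. Each element of $Z$ is annihilated by $\sum_{h\in H}h$ for some finite subgroup $H$. Hence $Z$ misses the cone $K$ in (2), and so $C+Z$ misses $-K$.

Apply the proof of Theorem 2 to the trivial group, with $C+Z$ in place of $C$. It yields a description (C) whose zero set $M$ satisfies $M+Z=M$. Each member of the cortege vanishes on $M$, so its linear part vanishes on $Z$. Thus every member is invariant, and so is $\varphi$. $\square$

Once $G$ was known to be a torsion group, the necessity proof used only the invariance of the sign of $\varphi$. Together with Theorem 2 and Proposition 1(iii), this gives the following.

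**Corollary 4.** *A torsion group is a positive Ore group if and only if it is locally finite.*

## 5 The characterization of modules containing a positive element

We call a group *rational nilpotent* if it has the form $\exp\mathfrak g$ for a finite-dimensional nilpotent Lie algebra $\mathfrak g$ over $\mathbb Q$. Its homomorphisms to $\mathbb R$ correspond to the $\mathbb Q$-linear maps $\mathfrak g/[\mathfrak g,\mathfrak g]\to\mathbb R$. A finitely generated torsion-free nilpotent group embeds in a rational nilpotent group, its Mal'cev completion, and its homomorphisms to $\mathbb R$ extend uniquely to the completion (see [15, Chapter 6]).

For a group $G$ of either kind put $G^*=\operatorname{Hom}(G,\mathbb R)$. Let $B(G)$ be the compact ball obtained from $G^*$ by adding a boundary point $\xi\infty$ at the end of each ray $\{\tau\xi\mid\tau>0\}$, $\xi\ne0$. For $a=\sum a(g)g\in\mathbb RG$ and $\xi\in G^*$ put
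$$\varepsilon_\xi(a)=\sum a(g)e^{\xi(g)}.$$
For $a\neq0$ put also
$$\deg_\xi a=\max_{a(g)\ne0}\xi(g),\qquad \operatorname{in}_\xi a=\sum_{\xi(g)=\deg_\xi a}a(g)g.$$

**Definition 2.** An element $a$ is *positive at* $\xi\in G^*$ if $\varepsilon_\xi(a)>0$. It is *positive at* $\xi\infty$ if $a\neq 0$ and $\operatorname{in}_\xi a\in P(G)$. A tuple is positive at a point if all its entries are.

We need three simple facts.

(P1) Elements of $P(G)$ are positive everywhere. Sums and products of elements positive at $x$ are positive at $x$.

(P2) The set of points where $a$ is positive is open. Indeed, positivity at $\xi\infty$ means that some $g_0$ with $a(g_0)>0$ satisfies $\xi(g_0)>\xi(g)$ whenever $a(g)<0$. These inequalities persist, with a uniform gap, for $\xi'$ near $\xi$. They give positivity at $\xi'\infty$, and at $\tau\xi'$ for large $\tau$.

(P3) If a tuple $m$ is positive at $x$ and $m'$ is any tuple, then $m+rm'$ is positive at $x$ for some $r\in P(G)$. For $x\in G^*$ take a small constant. For $x=\xi\infty$ take $r\in G$ with $\xi(r)$ sufficiently negative.

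A submodule $L\subset(\mathbb RG)^n$ is *locally positive* if for every $x\in B(G)$ it has an element positive at $x$. We say that $G$ *satisfies the local criterion* if, for every $n$, each locally positive submodule of $(\mathbb RG)^n$ meets $P(G)^n$.

The first step adapts the gluing argument of [12]; see also [16, Section 5].

**Proposition 5.** *If $G$ is rational nilpotent, then each locally positive module $L$ has an element that is positive on all of $B(G)$.*

*Proof.* We may assume that $G$ is nontrivial. Choose coordinates in which $G^*=\mathbb R^r$ and $\xi(g)=\langle\xi,\bar g\rangle$, where $g\mapsto\bar g$ maps $G$ onto $\mathbb Q^r$.

By compactness there is $\delta>0$ such that for each unit vector $e$ some $m_e\in L$ is positive at all points $\xi\infty$ with $|\xi|=1$ and $|\xi-e|\le\delta$. Let $E$ be a finite $\delta/2$-dense subset of the unit sphere. For large $\tau$ choose $g_e\in G$ with $|\bar g_e-\tau e|\le1$, and put $m=\sum_{e\in E}g_em_e$.

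Uniformly in unit vectors $\xi$, each entry of $g_em_e$ has $\xi$-degree $\tau(1-|\xi-e|^2/2)+O(1)$. Hence the summands with $|\xi-e|>\delta$ do not contribute to the initial forms of $m$. So $m$ is positive on the whole boundary, and the set $Z$ where $m$ is not positive is a compact subset of $G^*$.

Let $b=c\sum_i(g_i+g_i^{-1})$, where the $\bar g_i$ form a basis and $c>0$ is so small that $\varepsilon_\xi(b)\le1/2$ on $Z$. The set $Y=\{\xi\mid\varepsilon_\xi(b)\le2\}$ is compact. A partition of unity gives finitely many $n_i\in L$ and continuous functions $f_i$ such that all entries of $\sum f_i(\xi)\varepsilon_\xi(n_i)$ are positive on $Y$. By the Stone–Weierstrass theorem, each $f_i$ is a uniform limit on $Y$ of functions $\xi\mapsto\varepsilon_\xi(a)$ with $a\in\mathbb RG$. Hence some $m'\in L$ is positive on $Y$.

Put $m^{(k)}=b^km+m'$. On the unit sphere $\deg_\xi b$ has a positive lower bound, so $m^{(k)}$ is positive on the boundary for all $k\ge k_0$, say. Thus $m^{(k_0)}$ is positive outside a compact set $Y'$ with $Y\subset Y'\subset G^*$. The same holds for all $k\ge k_0$, since $\varepsilon_\xi(m^{(k)})$ increases with $k$ when $\xi\notin Y$.

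On $Y\setminus Z$ both summands of $m^{(k)}$ are positive. On $Z$ the first summand tends uniformly to $0$. On the compact set $\{\xi\in Y'\mid\varepsilon_\xi(b)\ge2\}$ it tends uniformly to $+\infty$. So $m^{(k)}$ is positive everywhere for large $k$. $\square$

The next step handles noncommutativity. It shows that in a cyclic extension positivity has to be checked only at the fixed points of the conjugation action.

Let $N$ be rational nilpotent, let $G=N\rtimes\langle t\rangle$ with $\langle t\rangle$ infinite, and put $\sigma(n)=tnt^{-1}$. Write elements of $\mathbb RG$ as $a=\sum a_kt^k$ with $a_k\in\mathbb RN$. The map $\eta\mapsto\eta\sigma$ of $N^*$ extends to a homeomorphism $y\mapsto y\sigma$ of $B(N)$. For $a\in\mathbb RN$, the element $\sigma(a)$ is positive at $y$ if and only if $a$ is positive at $y\sigma$.

Fix a submodule $L\subset(\mathbb RG)^2$ and an integer $d\ge0$. For an interval $I=[i,j]$ of integers, let $L_I$ consist of the pairs $(u,v)\in L$ whose coefficients all vanish, except possibly
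$$u_i,\dots,u_j,\ v_i,\dots,v_{j+d}.\tag{3}$$
We regard $L_I$ as an $\mathbb RN$-module of tuples (3). Let $U_I\subset B(N)$ be the open set of points at which some element of $L_I$ is positive.

**Proposition 6.** *Suppose that $N$ satisfies the local criterion and that all eigenvalues of $\sigma$ on $N^*$ are positive real numbers. Suppose also that*

*(i) for all sufficiently long $I=[i,j]$, the module $L_I$ contains a pair with $u_i,v_i\in P(N)$ and a pair with $u_j,v_{j+d}\in P(N)$;*

*(ii) every fixed point of $\sigma$ in $B(N)$ lies in some $U_I$.*

*Then $L$ meets $P(G)^2$.*

*Proof.* Call an interval long if its length is at least the threshold in (i). Let $[i,j]$ be long and let $m\in L_{[i,j]}$ be positive at $y$. Take $m'\in L_{[i,j+1]}$ whose two top coefficients lie in $P(N)$. By (P3), some $m+rm'$ is positive at $y$ as an element of $L_{[i,j+1]}$. The left end is treated in the same way. Hence $U_I\subset U_J$ whenever $I$ is long and $I\subset J$.

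Let $U$ be the union of the sets $U_I$ over long $I$. Left multiplication by $t$ shows that $y\in U_{I+1}$ if and only if $y\sigma\in U_I$, so $U$ is invariant. If $y\in U_{[i,j]}$ is fixed, multiplication by $1+t$ gives $y\in U_{[i,j+1]}$. By (ii), the open set $U$ therefore contains all fixed points.

For $0\ne\eta\in N^*$, the Jordan form gives
$$\eta\sigma^k=\rho^kk^l(\eta_0+o(1))\qquad(k\to\infty),$$
where $l\ge0$ and $\eta_0$ is an eigenvector with eigenvalue $\rho>0$. Hence for every $y\in B(N)$ the sequence $y\sigma^k$ converges to a fixed point. It follows that $U=B(N)$. By compactness, $U_I=B(N)$ for a single $I$. It remains to apply the local criterion to $L_I$. $\square$

**Theorem 7.** *Let $G$ be a rational nilpotent group or a finitely generated torsion-free nilpotent group. A submodule $L\subset(\mathbb RG)^n$ meets $P(G)^n$ if and only if it is locally positive.*

*Proof. Necessity* follows from (P1).

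*Sufficiency.* First let $G=\exp\mathfrak g$ be rational nilpotent. We use induction on $\dim\mathfrak g$, the trivial group being an obvious case. It is enough to prove the following assertion:

$(*)$ *If $a\in\mathbb RG$ is positive on all of $B(G)$, then $sa\in P(G)$ for some $s\in P(G)$.*

Indeed, by (P1) we can then treat the entries of the element given by Proposition 5 one after another.

Choose a surjective homomorphism $\theta:G\to\mathbb Q$, with kernel $N=\exp\mathfrak n$. Choose $t$ with $\theta(t)>0$ such that $a$ is supported in $G_0=N\rtimes\langle t\rangle$. After multiplication by a power of $t$ we have $a=\sum_{k=0}^da_kt^k$ with $a_0,a_d\ne0$. Positivity at $(\pm\theta)\infty$ gives $a_0,a_d\in P(N)$.

We apply Proposition 6 to the module $\{(s,sa)\mid s\in\mathbb RG_0\}$. The group $N$ satisfies the local criterion by induction, and $\sigma$ acts unipotently on $N^*$. Condition (i) holds with $s=t^i$ and $s=t^j$.

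The fixed points are the points $\eta$ and $\eta\infty$ with $\eta\sigma=\eta$. Such an $\eta$ vanishes on $[\mathfrak n,\mathfrak n]$ and on $(\sigma-1)\mathfrak n=[\log t,\mathfrak n]$, and hence on $[\mathfrak g,\mathfrak g]$. So for each $\alpha\in\mathbb R$ there is $\xi_\alpha\in G^*$ with
$$\xi_\alpha(nt^k)=\eta(n)+\alpha k.$$

*The point $\eta$.* The polynomial $f(T)=\sum\varepsilon_\eta(a_k)T^k$ has degree $d$. It satisfies $f(0)>0$ and $f(e^\alpha)=\varepsilon_{\xi_\alpha}(a)>0$ for all $\alpha$. By Pólya's theorem, $s=(1+t)^l$ with $l$ large shows that $\eta\in U_{[0,l]}$.

*The point $\eta\infty$.* For $0\ne b\in\mathbb RG_0$, let $J_\alpha(b)$ be the set of those $k$ at which the maximum
$$\deg_{\xi_\alpha}b=\max_{b_k\neq0}(\deg_\eta b_k+\alpha k)$$
is attained. Then
$$\operatorname{in}_{\xi_\alpha}b=\sum_{k\in J_\alpha(b)}(\operatorname{in}_\eta b_k)t^k.$$
The maximum is a convex piecewise linear function of $\alpha$. Its subdifferentials, the convex hulls of the sets $J_\alpha(b)$, cover the interval between the lowest and highest exponents of $b$.

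Let $\alpha_1,\dots,\alpha_l$ be the break points of this function for $b=a$. They lie in the $\mathbb Q$-vector space $\eta(N)$. Choose $n_i\in N$ with $\eta(n_i)=-\alpha_i$ and put
$$s=(1+n_1t)^d\cdots(1+n_lt)^d.$$
Then $s_0,\dots,s_{ld}\in P(N)$. Since $a$ is positive at $\xi_\alpha\infty$, we have
$$\operatorname{in}_{\xi_\alpha}(sa)=\operatorname{in}_{\xi_\alpha}s\cdot\operatorname{in}_{\xi_\alpha}a\in P(G),\qquad J_\alpha(sa)=J_\alpha(s)+J_\alpha(a).$$

If $\alpha$ is not a break point, both summands on the right are singletons. Otherwise $J_\alpha(s)$ consists of $d+1$ consecutive integers, while $J_\alpha(a)\subset[0,d]$. In both cases $J_\alpha(sa)$ has no gaps. Hence each integer $k\in[0,ld+d]$ belongs to some $J_\alpha(sa)$, and so $\operatorname{in}_\eta(sa)_k\in P(N)$. Thus $\eta\infty\in U_{[0,ld]}$, and Proposition 6 gives $(*)$.

Finally, let $G$ be finitely generated, torsion-free and nilpotent, with Mal'cev completion $\widehat G$. The $\mathbb R\widehat G$-module generated by $L$ is locally positive. It equals $\bigoplus gL$, where $g$ runs over representatives of $\widehat G/G$. So it contains an element $\sum gm_g\in P(\widehat G)^n$ with $m_g\in L$. Then $\sum m_g\in L\cap P(G)^n$. $\square$

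## 6 The characterization of faces invariant under nilpotent groups

To apply Theorem 7 we need local solutions of the equation $up=vq$. They come from the following variant of the classical Artin–Rees method of localization (cf. [17, Section 4.2]).

**Proposition 8.** *Let $R$ be a left Noetherian ring, $z\in R$, and $\tau$ an automorphism of $R$ with $zr=\tau(r)z$ for all $r\in R$. Let $\Sigma\subset R$ be multiplicatively closed, with $\tau(\Sigma)=\Sigma$ and $\Sigma+Rz\subset\Sigma$. If the image of $\Sigma$ is a left Ore set in $R/Rz$, then $\Sigma$ is a left Ore set in $R$.*

*Proof.* Let $q\in\Sigma$ and $V=R/Rq$. We must show that each $w\in V$ is annihilated by an element of $\Sigma$.

By hypothesis, each vector of $V$ is carried into $zV$ by an element of $\Sigma$. If $uw=z^nw'$ and $u'w'\in zV$, then $\tau^n(u')uw\in z^{n+1}V$. Hence $\Sigma w$ meets $z^nV$ for every $n$.

The submodules $V_n=\{w'\in V\mid z^nw'\in Rw\}$ increase, so $V_{n+1}=V_n$ for some $n$. Write $uw=z^{n+1}w'$ with $u\in\Sigma$. Then $w'\in V_{n+1}=V_n$, say $z^nw'=rw$. Thus $(u-zr)w=0$, and $u-zr\in\Sigma$. $\square$

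**Theorem 9.** *Every locally nilpotent group is a positive Ore group. Consequently, a face invariant under such a group has invariant descriptions (A) and (B).*

*Proof.* The torsion elements of a finitely generated nilpotent group form a finite normal subgroup. By Proposition 1 we may therefore assume that $G$ is finitely generated, torsion-free and nilpotent. The real group algebra of such a group is a Noetherian domain, being an iterated skew Laurent polynomial ring.

We use induction on the Hirsch length of $G$, starting from the trivial group. Given $p,q\in P(G)$, it suffices by Theorem 7 to show that the module
$$L=\{(u,v)\in(\mathbb RG)^2\mid up=vq\}$$
is locally positive.

*A point $\xi\in G^*$.* Choose generators $g_1,\dots,g_h$ of $G$ such that the subgroups $G_i=\langle g_1,\dots,g_i\rangle$ form a central series. Put $z_i=g_i-e^{\xi(g_i)}$. Modulo the ideal $(z_1,\dots,z_{i-1})$, every $g\in G_{i-1}$ is congruent to $e^{\xi(g)}$. In particular, the commutators of $g_i$ with elements of $G$ are congruent to $1$, so $z_i$ is central modulo this ideal.

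The quotient by $(z_1,\dots,z_h)$ is $\mathbb R$, with quotient map $\varepsilon_\xi$. Applying Proposition 8 to $z_h,\dots,z_1$ in turn, we find that $\{a\mid\varepsilon_\xi(a)>0\}$ is a left Ore set. Thus $up=vq$ for some $u,v$ with $\varepsilon_\xi(u)>0$. This equality forces $\varepsilon_\xi(v)>0$.

*A point $\xi\infty$.* Multiplying $p$ and $q$ on the left by suitable elements of $G$, we may assume that $\deg_\xi p=\deg_\xi q=0$. The group $H=\ker\xi$ has smaller Hirsch length, so it is a positive Ore group. Let $z_1,\dots,z_k$ be the elements of the supports of $p$ and $q$ that lie outside $H$. Then $\xi(z_i)<0$.

Let $R_i$ be the subalgebra generated by $H,z_1,\dots,z_i$, and put $R=R_k$. Each $R_i$ is spanned by a union of cosets of $H$. The conjugation $\tau_j$ by $z_j$ preserves every such coset, because $G/H$ is abelian. Hence $\tau_j$ is an automorphism of each $R_i$ and preserves each ideal $Rz_i$. Moreover, $R_i$ is a quotient of the skew polynomial ring $R_{i-1}[Z;\tau_i]$. By the Hilbert basis theorem for such rings [17, Section 1.2], $R$ is left Noetherian.

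The ideal $\sum Rz_i$ is spanned by the group elements of $R$ outside $H$. Let $a\mapsto a^\circ$ be the corresponding quotient map onto $\mathbb RH$, and put
$$\Sigma=\{a\in R\mid a^\circ\in P(H)\}.$$
This set contains $p$ and $q$ and is preserved by all $\tau_i$. By Proposition 1(i) and $k$ applications of Proposition 8, it is a left Ore set. Thus $up=vq$ for some $u\in\Sigma$ and $v\in R$.

We have $v^\circ q^\circ=u^\circ p^\circ\in P(H)$. Choose $s,s'\in P(H)$ with $su^\circ p^\circ=s'q^\circ$. Since $\mathbb RH$ is a domain, $sv^\circ=s'$. The pair $(su,sv)\in L$ has initial forms $su^\circ$ and $s'$, so it is positive at $\xi\infty$. $\square$

Part (a) of the next corollary answers [8, Problem 6]. Part (b) was proved for abelian groups in [9, Theorem 2].

**Corollary 10.** *Let $G$ be locally nilpotent, for instance the discrete Heisenberg group. Then*

*(a) any two nonzero elements of the semiring $\mathbb N[G]$ have a nonzero common left multiple and a nonzero common right multiple in this semiring;*

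*(b) every invariant preorder $\le$ on a $G$-set $\Omega$ extends to an invariant total preorder that preserves its strict inequalities.*

*Proof.* (a) Once the supports of $u$ and $v$ are fixed, $up=vq$ is a homogeneous linear system with integer coefficients. If it has a positive real solution, it has a positive integer solution. The anti-automorphism $g\mapsto g^{-1}$ exchanges left and right.

(b) We may assume that some strict inequality holds. In the vector space with basis $\Omega$, let $Q$ consist of the nonnegative combinations of the vectors $y-x$ with $x\le y$. The set $F=Q\cap(-Q)$ is a face of $Q$.

If $x<y$, the linear extension of the indicator of $\{z\mid y\le z\}$ is nonnegative on $Q$ and equals $1$ at $y-x$. Hence $y-x\notin F$. So $F$ is an invariant face, and the restriction to $\Omega$ of the preorder in Theorem 2(b) has the required properties. $\square$

By Gromov's theorem, the next statement covers all finitely generated groups of polynomial growth.

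**Theorem 11.** *A finitely generated virtually nilpotent group $G$ is a positive Ore group if and only if it has a finite normal subgroup with nilpotent quotient.*

*Proof. Necessity.* Let $N$ be a torsion-free nilpotent normal subgroup of finite index. Let $t\in G$ have order $m$ modulo $N$, and let $\sigma$ be the conjugation by $t$. Then $\sigma^m$ acts trivially on $N^*$.

Suppose that $\sigma$ acts nontrivially on $N^*$. Then $W=\{\eta\in N^*\mid\sum_{k<m}\eta\sigma^k=0\}$ is nonzero. On $W\oplus\mathbb R$ put
$$n(\eta,c)=(\eta,c+\eta(n)),\qquad t(\eta,c)=(\eta\sigma^{-1},c).$$
These formulas respect the relation $tnt^{-1}=\sigma(n)$. Also $\eta(t^m)=0$ for $\eta\in W$, since $t^m$ is fixed by $\sigma$. So they define an action of $\langle N,t\rangle$.

For $\eta\ne0$, the vector $w=(\eta,0)$ is annihilated by $1+t+\dots+t^{m-1}$. For suitable $n$, however, $(n-1)w=(0,\eta(n))$ is a nonzero fixed vector. This contradicts Proposition 1(i) and (ii).

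Thus $G$ acts trivially on $N^*$, and hence on all lower central factors of the Mal'cev completion of $N$. It follows that $N$ lies in a term $Z_c(G)$ of the upper central series. By Baer's theorem [18, 14.5.1], finiteness of $G/Z_c(G)$ implies finiteness of the term $\gamma_{c+1}(G)$ of the lower central series.

*Sufficiency* follows from Theorem 9 and Proposition 1(iii). $\square$

## 7 The characterization of faces invariant under groups of affine maps of a line

For $\lambda\in\mathbb C\setminus\{0\}$ let $G_\lambda$ be the group generated by the maps $x\mapsto x+1$ and $x\mapsto\lambda x$ of $\mathbb C$. Its group algebra need not be Noetherian. The following proposition makes up for this.

**Proposition 12.** *If $N\cong\mathbb Q^r$, then the ring of fractions $A=P(N)^{-1}\mathbb RN$ is Noetherian.*

*Proof.* By Cohen's theorem, a commutative ring is Noetherian if its prime ideals are finitely generated. So let $\mathfrak p$ be a prime ideal of $\mathbb RN$ that misses $P(N)$. We show that $\mathfrak pA$ is finitely generated. We write $N$ multiplicatively.

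The elements $h\in N$ that are algebraic over $\mathbb R$ modulo $\mathfrak p$ form a divisible subgroup $H$. The minimal polynomial of such an $h$ has a positive root, since otherwise Pólya's theorem would give an element of $\mathfrak p\cap P(N)$. Hence $h-\chi(h)\in\mathfrak p$ for a homomorphism $\chi:H\to\mathbb R_{>0}$.

For $m\ge1$, the element $h^m-\chi(h)^m$ is $h-\chi(h)$ times an element of $P(N)$. Therefore the ideal of $A$ generated by all $h-\chi(h)$ is generated by those with $h$ in a $\mathbb Q$-basis of $H$. Factoring it out replaces $N$ by a complement of $H$. So we may assume that $H$ is trivial.

Embed $\mathbb RN/\mathfrak p$ in an algebraically closed field. Let $N_n\subset N$ correspond to $\frac1n\mathbb Z^r$, and put $E_n=\mathbb C(N_n)$. Each nontrivial element of $N_1$ is transcendental over $\mathbb C$, so it has nonzero order at some discrete valuation of the finitely generated field $E_1$. Finitely many valuations therefore give a homomorphism $E_1^\times\to\mathbb Z^k$ that is injective on $N_1$.

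By Kummer theory, $[E_n:E_1]$ is the order of the image of $N_1$ in $E_1^\times/(E_1^\times)^n$. This order divides $n^r$. It is at least the order of the image of $N_1$ in $(\mathbb Z/n)^k$, which by the Smith normal form is at least $n^r/c$, with $c$ independent of $n$. So the integers $n^r/[E_n:E_1]$ are bounded.

Choose $n$ for which this integer is largest. Since always $[E_{nm}:E_n]\le m^r$, equality holds for all $m$. Representatives of $N_{nm}/N_n$ span $E_{nm}$ over $E_n$, so they are linearly independent. Hence $\mathfrak p$ is generated by its intersection with the Noetherian ring $\mathbb RN_n$. $\square$

An algebraic number is *totally positive* if all its conjugates are positive real numbers.

**Theorem 13.** *The group $G_\lambda$ is a positive Ore group if and only if $\lambda$ is a totally positive algebraic number.*

*Proof. Necessity.* If $\lambda$ is not such a number, some ring homomorphism $\mathbb Z[\lambda^{\pm1}]\to\mathbb C$ sends $\lambda$ to a number $\mu\notin[0,\infty)$. Then $G_\lambda$ acts on $\mathbb C$ by the maps $x\mapsto x+1$ and $x\mapsto\mu x$, and hence on the space of real affine functions on $\mathbb C$.

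Pólya's theorem, applied to $(T-\mu)(T-\bar\mu)$, gives a polynomial with positive coefficients that vanishes at $\mu$. So the function $w(x)=\operatorname{Re}x$ is annihilated by an element of $P(G_\lambda)$. But $w(x+1)-w(x)$ is a nonzero constant, contrary to Proposition 1(i).

*Sufficiency.* We may assume that $\lambda\ne1$. Let $N$ be the additive group of $\mathbb Q(\lambda)$, and let $\sigma$ be multiplication by $\lambda$. By Proposition 1(ii), it suffices to treat the group $G=N\rtimes\langle t\rangle\supset G_\lambda$.

The eigenvalues of $\sigma$ on $N^*$ are the conjugates of $\lambda$. The fixed points in $B(N)$ are therefore $0$ and the points $\eta\infty$ with $\eta\sigma=\rho\eta$, where $\rho>0$ and $\rho\ne1$.

Let $p,q\in P(G)$. After left multiplication by powers of $t$ and $1+t$, both have lowest exponent $0$ and the same highest exponent $D\ge1$. We verify the conditions of Proposition 6 for $L=\{(u,v)\mid up=vq\}$ and $d=0$. In any nonzero solution of $up=vq$, the elements $u$ and $v$ have the same extreme exponents.

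*Condition (i).* Let $R=A[t^{\pm1};\sigma]$, with $A$ as in Proposition 12. The module $V=R/Rq$ is finitely generated over $A$, because $q_0$ and $q_D$ are units. Let $w\in V$ be the image of $p$. By Proposition 12, $W=Rw$ is finitely generated over $A$. Applying powers of $t$, we find $l$ such that any $l$ consecutive vectors $t^kw$ generate $W$ over $A$.

If $j-i\ge l$, it follows that $up=vq$ for some $v\in R$ and some $u=t^j+\sum_{k=i}^{j-1}u_kt^k\in R$. Here $v_j=\sigma^j(p_D/q_D)$. Clearing denominators by an element of $P(N)$, we get a pair in $L_{[i,j]}$ with top coefficients in $P(N)$. The bottom coefficients are treated in the same way.

*Condition (ii) at $0$.* Let $\mathfrak m$ be the kernel of $\varepsilon_0:A\to\mathbb R$, and let $a\mapsto\bar a$ be the induced map $R\to\mathbb R[T^{\pm1}]$. The eigenvalues of $t$ on $V/\mathfrak mV$ are the roots of $\bar q$, so none lies in $[0,\infty)$. The space $\mathfrak m/\mathfrak m^2$ is a quotient of $N\otimes\mathbb R$, via $n\mapsto n-1$, so $\sigma$ has positive eigenvalues on it.

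The space $\mathfrak m^kV/\mathfrak m^{k+1}V$ is an equivariant quotient of $(\mathfrak m/\mathfrak m^2)^{\otimes k}\otimes V/\mathfrak mV$. Hence $t$ has no eigenvalue in $[0,\infty)$ on any $V/\mathfrak m^kV$. By the Artin–Rees lemma, $W\cap\mathfrak m^kV\subset\mathfrak mW$ for some $k$, so the same is true on $W/\mathfrak mW$.

By Pólya's theorem there is a polynomial $f$ of degree at least $\max(l,D)$, with all coefficients positive, such that $f(t)W\subset\mathfrak mW$. Put $j=\deg f+D$. Then
$$(f\bar q)(t)\,w=\sum_{k=0}^jm_kt^kw\qquad\text{with } m_k\in\mathfrak m.$$
So $u=(f\bar q)(t)-\sum m_kt^k$ satisfies $up=vq$ for some $v\in R$. We have $\bar u=f\bar q$, and hence $\bar v=f\bar p$. Both polynomials have positive coefficients in all degrees $0,\dots,j$. Clearing denominators gives $0\in U_{[0,j]}$.

*Condition (ii) at $\eta\infty$.* The kernel of $\eta$ is a proper ideal of the field $\mathbb Q(\lambda)$, so $\eta$ is injective. Its image $\Lambda$ is a vector space over $\mathbb Q(\rho)$. For $0\ne c\in\mathbb RN$, the form $\operatorname{in}_\eta c$ is thus a single term. Denote its coefficient by $\operatorname{lc}c$. Then $c$ is positive at $\eta\infty$ exactly when $\operatorname{lc}c>0$.

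Both $\deg_\eta$ and $\operatorname{lc}$ extend to the fraction field $E$ of $\mathbb RN$. The automorphism $\sigma$ multiplies $\deg_\eta$ by $\rho$ and preserves $\operatorname{lc}$.

We use Newton polygons, as in the theory of Mahler equations (cf. [19]). For nonzero $b=\sum b_kt^k\in E[t;\sigma]$ and $y\in\mathbb R$ put
$$b[y]=\max_{b_k\ne0}(\deg_\eta b_k+\rho^ky),\qquad b^y(T)=\sum(\operatorname{lc}b_k)T^k,$$
where the sum is over the indices attaining the maximum. The map $y\mapsto b[y]$ is an increasing convex piecewise linear bijection of $\mathbb R$. It maps $\Lambda$ into $\Lambda$, and its break points lie in $\Lambda$. Away from the break points $b^y$ is a monomial. Comparing the terms $a_i\sigma^i(b_j)t^{i+j}$ of a product gives
$$(ab)[y]=a[b[y]],\qquad(ab)^y=a^{b[y]}\,b^y.\tag{4}$$
Let $\nu(b)$ be the total number of positive roots of all the polynomials $b^y$, counted with multiplicity. By (4), $\nu(ab)=\nu(a)+\nu(b)$.

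We claim that for any nonzero $a,b\in E[t;\sigma]$ there are nonzero $u,v$ with $ua=vb$ and $\nu(u)\le\nu(b)$. Use induction on the degree of $b$ in $t$, and divide with remainder: $a=cb+r$. If $r=0$, take $u=1$. Otherwise the induction hypothesis gives $u'b=v'r$ with $\nu(u')\le\nu(r)$. By additivity, $\nu(v')\le\nu(b)$. Since $v'a=(v'c+u')b$, the claim follows.

As $\nu(p)=\nu(q)=0$, we obtain $up=vq$ with $\nu(u)=\nu(v)=0$. Each $u^y$ has a constant sign on $(0,\infty)$. This sign does not depend on $y$, because for $y'\ne y$ close to $y$ the polynomial $u^{y'}$ is an extreme monomial of $u^y$. We may take the sign to be positive. By (4), all $v^y$ are then positive on $(0,\infty)$ as well.

Let $y$ be a break point of $u[\cdot]$, and choose $n\in N$ with $\eta(n)=(1-\rho)u[y]$. By (4), left multiplication by $1+nt$ multiplies $u^y$ by $1+T$, and multiplies every other $u^{y'}$ by $1$ or $T$. By Pólya's theorem, after finitely many such multiplications of the pair $(u,v)$, every $u^y$ has positive coefficients with no gaps.

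As $y$ varies, the exponent ranges of the $u^y$ cover the exponent range $I$ of $u$. Hence $u_k\neq0$ and $\operatorname{lc}u_k>0$ for all $k\in I$. Further multiplication by factors $1+nt$ preserves this property, with $I$ enlarged accordingly, so we can arrange the same for $v$. Finally, we clear denominators by an element of $\mathbb RN$ with positive leading coefficient. This gives $\eta\infty\in U_I$, and Proposition 6 completes the proof. $\square$

## Conclusion

The three descriptions of a face given in [4] cease to be equivalent when symmetry is required. Step-affine functions can always be made invariant only for locally finite groups. Semispaces and preorders can be made invariant for all positive Ore groups.

This class contains all nilpotent groups and the Baumslag–Solitar groups $BS(1,n)=G_n$, $n\ge2$. It does not contain the infinite dihedral group or any infinite finitely generated torsion group. Membership can depend on arithmetic: $G_\lambda$ belongs to the class for $\lambda=(3+\sqrt5)/2$, but not for $\lambda=(1+\sqrt5)/2$.

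Theorem 2 is a criterion valid for every group. We have turned it into a structural classification only for the families in Corollary 4 and Theorems 11 and 13, and we do not obtain such a classification for arbitrary groups.
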